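\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\AMB}{\textsf{AMB}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\zmul}{Z_{\mathrm{mul}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Fine-Grained Gap-Dependent Bound\\
for Adaptive Multi-Step Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the gap-dependent regret bound of
\citet{xu2021} for Adaptive Multi-step Bootstrap (\AMB), a model-free algorithm
for episodic tabular MDPs. The bound holds with high probability, allows states
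with several optimal actions, and has the original dependence on the horizon and
the original logarithmic factor. The proof rests on two observations. First, the
update of a confidence interval telescopes once its denominator is cleared.
Second, the gaps can be kept out of the recursion and recovered at the end by one
application of the AM--GM inequality. Like \citet{zhang2026a}, we remove the
truncation from the $Q$-updates of the original pseudocode. A separate
counterexample shows that a correction is necessary: with that truncation, the
bound is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

In episodic reinforcement learning, the regret after $K$ episodes grows like
$\sqrt K$ in the worst case. On a fixed Markov Decision Process (MDP) it can grow
like $\log K$, with a coefficient governed by the sub-optimality gaps
$\Delta(x,a)$. For an optimistic algorithm, \citet{simchowitz2019} obtained a
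coefficient in which each sub-optimal state-action pair contributes its inverse
gap and each optimal pair contributes $1/\dmin$, where $\dmin$ is the smallest
positive gap.

\citet{xu2021} designed \AMB{} to reduce the second contribution. Up to powers of
the horizon, their coefficient is
\begin{equation}\label{eq:phi}
\Phi\triangleq\sum_{(x,a):\,\Delta(x,a)>0}\frac1{\Delta(x,a)}
+\frac{|\zmul|}{\dmin},
\end{equation}
where $\zmul$ consists of the optimal pairs at states with more than one optimal
action. Their analysis expands every estimate over its history and passes the
expansion through two layers of clipping. \citet{zhang2026a} later found two flaws,
one caused by a truncation in the algorithm and one in the concentration
argument, and repaired them. The result is easy to state, but its proof is long.
This leads to the question:
\begin{center}
\textbf{Can the bound be read off directly from the one-step update rule?}
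\end{center}

\subsection{Our Contributions}

\paragraph{A Short Proof.}
We show that it can. Let $S$, $A$ and $H$ be the number of states, the number of
actions and the horizon, and let $c$ be the constant in the exploration bonus.

\begin{thm}\label{thm:main}
Fix $K\ge1$, $\delta\in(0,1/3)$ and $c\ge2$. With probability at least
$1-\delta$, \AMB{} (Algorithm~\ref{alg:amb}) satisfies
\[
\Reg_K\le 32H^2SA+2^{15}c^2H^5
\Bigg(\sum_{(x,a):\,\Delta(x,a)>0}\frac1{\Delta(x,a)}
+\frac{|\zmul|}{\dmin}\Bigg)\log\frac{SAK}{\delta}.
\]
\end{thm}

This is the bound of Theorem~1.1 of \citet{xu2021}, in the precise form of their
Theorem~B.1. Their result for unique optimal actions is the case
$\zmul=\varnothing$. The entire proof is in Appendix~\ref{app:main}. Beyond the
Bellman equation, the only result it quotes is the Azuma--Hoeffding inequality.

\paragraph{A Lower Bound for Truncated Updates.}
Algorithm~\ref{alg:amb} differs from the pseudocode of \citet{xu2021} in one
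respect: it does not truncate the $Q$-estimates to $[0,H]$ after each update. This
correction is due to \citet{zhang2026a}, who showed that the truncation breaks the
original proof. We show that it also breaks the statement. The truncated
algorithm can eliminate a unique optimal action and then exceed the bound, even
with any other polynomial in place of $H^5$ (Theorem~\ref{thm:lb}). This result
only explains why we analyze the corrected algorithm. It plays no part in the
proof of Theorem~\ref{thm:main}.

\subsection{Main Challenges and Technique Overview}

\subsubsection{The Existing Argument}

The regret of \AMB{} is controlled by the widths of its confidence intervals. The
difficulty is that each width inherits uncertainty from many past episodes and
from several later levels. \citet{xu2021} write a width as a weighted sum over past
visits and clip each bonus at a threshold depending on the local gap. They then
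track the coefficient with which each clipped bonus reaches earlier levels. For
multiple optimal actions they introduce two more recursively defined families,
the range functions and the half-clipped range functions. They compare these with
the true widths and run the clipping argument again.

\subsubsection{A Direct Argument}

\paragraph{Telescoping.}
With step size $\alpha_n=\frac{H+1}{H+n}$, an inequality
$f_n\le(1-\alpha_n)f_{n-1}+\alpha_ny_n$ is the same as
\begin{equation}\label{eq:tele}
Hf_{n-1}\le(H+n-1)f_{n-1}-(H+n)f_n+(H+1)y_n .
\end{equation}
Summing over $n$ bounds the total of the $f_n$ by the total of the $y_n$. We need
only totals, so no width is ever expanded over its history.

\paragraph{Self-bounding.}
Suppose a pair $z$ is updated $N(z)$ times. Telescoping bounds the total width
from above in terms of $\sum_z\sqrt{N(z)}$. The action selection rule bounds it
from below in terms of $\sum_zg(z)N(z)$, where $g(z)$ is a gap that is positive
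outside $\zmul$. Comparing the two bounds produces the terms $1/g(z)$.

\paragraph{Multiple Optimal Actions.}
A pair in $\zmul$ may be updated forever. We therefore count only the part of a
width that exceeds an allowance of $\dmin/(4H)$ per remaining level. The allowance
comes from the half-clipping idea of \citet{simchowitz2019}. We subtract it from
the true width and take the positive part. This map is convex, so the result obeys
the same one-step inequality, and one argument covers all MDPs.

\section{Related Work}

Non-asymptotic bounds in terms of individual gaps were proved by clipping in
\citet{simchowitz2019} and sharpened by \citet{dann2021}. On the model-free side,
\citet{jin2018} introduced the step size used here, and \citet{yang2021} proved
that their algorithm has logarithmic regret with a coefficient proportional to
$SA/\dmin$. Summing \eqref{eq:tele} is another way to obtain the factor $1+1/H$ in
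Lemma~4.1 of \citet{jin2018}.

The closest works are \citet{xu2021} and \citet{zhang2026a}. The algorithm, the
regret bound and the comparison between gaps and widths in Lemma~\ref{lem:width}
come from the former. The latter observed that the Monte Carlo part and the
bootstrap part of an update must be centered together, and proved that their sum
is unbiased by induction over the levels. Lemma~\ref{lem:valid} uses their
observation. They also analyze optimistic $Q$-learning by solving inequalities for
gap-weighted visit counts, which is close in spirit to Lemma~\ref{lem:self}. That
analysis uses recursively defined weight sequences and charges every optimal
pair. \citet{zhang2026b} extend it to variance-dependent bonuses.

Self-bounding is a standard technique in online learning. See \citet{wei2018} and
\citet{zimmert2021} for bandits and \citet{jinluo2020} for MDPs. We apply it to a
quantity larger than the regret, which also charges a unique optimal action for as
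long as it has a surviving competitor.

\section{Preliminary}\label{sec:pre}

We work in the model of \citet{xu2021}. The $S$ states are partitioned into levels
$1,\dots,H$, and the action set $\mathcal A$ has size $A$. An episode starts at a
level-$1$ state drawn from a distribution $\mu$. Playing $a_h$ at $s_h$ gives a
random reward $r_h\in[0,1]$ and a random state $s_{h+1}$ on the next level. Level
$H+1$ holds only a terminal state $\bot$, of value zero. Since a state determines
its level, we omit level subscripts on value functions and gaps.

Let $Q^*$ and $V^*(x)=\max_aQ^*(x,a)$ be the optimal value functions. The Bellman
equation reads
\begin{equation}\label{eq:bellman}
\E\big[r_h+V^*(s_{h+1})\mid\text{history up to }(s_h,a_h)\big]=Q^*(s_h,a_h).
\end{equation}
The gap of a pair is $\Delta(x,a)=V^*(x)-Q^*(x,a)\in[0,H]$, and $a$ is optimal at
$x$ if the gap is zero. We assume that some gap is positive, since otherwise there
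is no regret. In particular $A\ge2$ and $\Phi\ge1/H$.

Let $V_0^\pi$ be the expected return of a policy $\pi$ and let $V_0^*$ be the
optimal one. Summing \eqref{eq:bellman} over $h$ gives
\begin{equation}\label{eq:pd}
V_0^*-V_0^\pi=\E^\pi\sum_{h=1}^H\Delta(s_h,a_h).
\end{equation}
If $\pi_k$ is the policy of episode $k$, then
$\Reg_K=\sum_{k=1}^K(V_0^*-V_0^{\pi_k})$. We write $t_+=\max\{t,0\}$.

We use the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} in the
following form. If $\xi_1,\dots,\xi_n$ are martingale differences with values in a
fixed interval of length $L$, and $\lambda_1,\dots,\lambda_n$ are deterministic,
then for $b>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\sum_t\lambda_t\xi_t\Big|>b\Big]
\le2\exp\Big(-\frac{2b^2}{L^2\sum_t\lambda_t^2}\Big).
\end{equation}

\section{Algorithm and Analysis Sketch}\label{sec:alg}

\AMB{} keeps an interval $[\lQ,\uQ]$ for each pair and a set $A_k(x)$ of surviving
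actions for each state. A state is \emph{decided} in episode $k$ if $|A_k(x)|=1$.
All other states, including $\bot$, are \emph{undecided}. An update adds up the
rewards observed until the next undecided state and bootstraps from that state.
The parameters are
\[
\iota=\log\frac{SAK}{\delta},\qquad \beta=c\sqrt{H^3\iota},\qquad
b_n=\frac{\beta}{\sqrt n},\qquad \alpha_n=\frac{H+1}{H+n}.
\]

\begin{algorithm}[ht]
\caption{\AMB{} \citep{xu2021}, without truncation of the $Q$-updates}
\label{alg:amb}
Initialize $\uQ_0=\uV_0=H$, $\lQ_0=\lV_0=0$ and $A_0(x)=A_1(x)=\mathcal A$ at
every state $x\ne\bot$. Set $\uV_k(\bot)=\lV_k(\bot)=0$ for all $k$. For
$k=1,\dots,K$:
\begin{enumerate}
\item Choose $\pi_k(x)\in\arg\max_{a\in A_k(x)}(\uQ_{k-1}-\lQ_{k-1})(x,a)$,
breaking ties arbitrarily. Run $\pi_k$ and observe
$(s_{k,h},a_{k,h},r_{k,h})_{h\le H}$.
\item For each $h\le H$ with $s_{k,h}$ undecided, let $z=(s_{k,h},a_{k,h})$ and
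let $n$ be the number of visits to $z$, including this one. Let $h'>h$ be the next
level with $s_{k,h'}$ undecided, let $R=\sum_{h\le j<h'}r_{k,j}$, and set
\begin{align}
\uQ_k(z)&=(1-\alpha_n)\uQ_{k-1}(z)
 +\alpha_n\big(R+\uV_{k-1}(s_{k,h'})+b_n\big),\label{eq:up}\\
\lQ_k(z)&=(1-\alpha_n)\lQ_{k-1}(z)
 +\alpha_n\big(R+\lV_{k-1}(s_{k,h'})-b_n\big).\label{eq:low}
\end{align}
All other pairs keep their intervals.
\item For each $x\neq\bot$, set $\uV_k(x)=\max_{a\in A_k(x)}\uQ_k(x,a)$,
$\lV_k(x)=\max_{a\in A_k(x)}\lQ_k(x,a)$ and
\[A_{k+1}(x)=\{a\in A_k(x):\uQ_k(x,a)\ge\lV_k(x)\}.\]
\end{enumerate}
\end{algorithm}

By induction $\uQ_k\ge\lQ_k$, so an action attaining $\lV_k(x)$ always survives.
Hence the sets $A_k(x)$ are nonempty, a decided state stays decided, and the $n$-th
update of a pair happens at its $n$-th visit.

\subsection{Proof Outline}\label{sec:outline}

\paragraph{Key notations and concepts.}
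Call $(k,h)$ an \emph{update step} if $h\le H$ and $s_{k,h}$ is undecided. Let
$N(z)$ be the number of updates of the pair $z$ in the $K$ episodes. Put
$\eta=\dmin/(4H)$. The \emph{width} and the \emph{excess} of an update step are
\[
w_{k,h}=(\uQ_{k-1}-\lQ_{k-1})(s_{k,h},a_{k,h}),\qquad
u_{k,h}=\big(w_{k,h}-(H+1-h)\eta\big)_+ ,
\]
and we set $w_{k,H+1}=u_{k,H+1}=0$. Finally, define
\[
g(x,a)=\begin{cases}\Delta(x,a)&\text{if }\Delta(x,a)>0,\\
\min_{a'\ne a}\Delta(x,a')&\text{otherwise,}\end{cases}
\qquad\qquad \Gamma=\sum_zg(z)N(z).
\]
Thus $g=0$ on $\zmul$ and $g\ge\dmin$ elsewhere.

\paragraph{Key steps.}
Call the run \emph{valid} if for all $0\le k\le K$ and all $(x,a)$,
\[
\lQ_k(x,a)\le Q^*(x,a)\le\uQ_k(x,a),\qquad \lV_k(x)\le V^*(x)\le\uV_k(x),
\]
and no optimal action is ever eliminated.

\begin{lem}[Validity]\label{lem:valid}
The run is valid with probability at least $1-\delta/2$.
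\end{lem}

The other three lemmas are deterministic statements about a valid run. The first
records what is gained by playing the widest interval.

\begin{lem}[Widest Interval]\label{lem:width}
At every update step $(k,h)$ of a valid run,
\[
(\uV_{k-1}-\lV_{k-1})(s_{k,h})\le w_{k,h}
\qquad\text{and}\qquad g(s_{k,h},a_{k,h})\le4u_{k,h}.
\]
\end{lem}

The first inequality lets us apply the telescoping step \eqref{eq:tele}.

\begin{lem}[Total Excess]\label{lem:total}
In a valid run,
\[
\sum_{\textup{update steps }(k,h)}u_{k,h}
\le2H^2SA+4H\sum_z\sum_{n=1}^{N(z)}(2b_n-\eta)_+ .
\]
\end{lem}

By the second inequality of Lemma~\ref{lem:width}, the left side is at least
$\Gamma/4$. The right side grows only like the square roots of the counts, so we
can solve for $\Gamma$.

\begin{lem}[Self-bounding]\label{lem:self}
In a valid run, $\Gamma\le16H^2SA+2^{13}H^2\beta^2\Phi$.
\end{lem}

In a valid run, the gaps of all the actions played add up to at most $\Gamma$.
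Theorem~\ref{thm:main} then follows from \eqref{eq:pd} and Markov's inequality.

\section{Lower Bound for Truncated Updates}\label{sec:lb}

The pseudocode of \citet{xu2021} replaces the right side of \eqref{eq:up} by its
minimum with $H$, and the right side of \eqref{eq:low} by its maximum with $0$. We
call this version \emph{truncated} \AMB.

\begin{thm}\label{thm:lb}
Fix $c>0$, $\delta\in(0,1/3)$ and any tie-breaking rule. For each large $H$ there
is an MDP with horizon $H$, $A=2$, $S=O(H^9)$ and $\dmin=1/H$ on which truncated
\AMB, run with $K=\lceil H^{\log H}\rceil$, has $\Reg_K\ge K/H^{10}$ with
probability tending to $1$ as $H\to\infty$.
\end{thm}

On these instances the bound of Theorem~\ref{thm:main} is polynomial in $H$, while
$K/H^{10}$ is not.

The reason is that truncation at $0$ erases the negative bonuses accumulated so
far. One rare, large return can then lift a lower estimate far above the true
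value. The affected interval becomes narrower, so the algorithm stops sampling
it and the error persists. An earlier state bootstraps from the wrong value and
discards its optimal action. Appendix~\ref{app:lb} gives the construction.

\section{Conclusion}

The fine-grained regret bound for \AMB{} follows from a telescoping inequality for
the interval widths and a self-bounding inequality for the update counts. The
argument treats unique and multiple optimal actions together and gives the
original bound. It applies to the untruncated $Q$-updates, and for the truncated
ones the bound fails.

\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Dann et~al.(2021)]{dann2021}
C.~Dann, T.~V. Marinov, M.~Mohri, and J.~Zimmert. Beyond value-function gaps:
Improved instance-dependent regret bounds for episodic reinforcement learning.
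In \emph{NeurIPS}, 2021. arXiv:2107.01264.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jin et~al.(2018)]{jin2018}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan. Is Q-learning provably
efficient? In \emph{NeurIPS}, 2018. arXiv:1807.03765.

\bibitem[Jin and Luo(2020)]{jinluo2020}
T.~Jin and H.~Luo. Simultaneously learning stochastic and adversarial episodic
MDPs with known transition. In \emph{NeurIPS}, 2020.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for
tabular MDPs. In \emph{NeurIPS}, 2019.

\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits.
In \emph{COLT}, 2018.

\bibitem[Xu et~al.(2021)]{xu2021}
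H.~Xu, T.~Ma, and S.~S. Du. Fine-grained gap-dependent bounds for tabular MDPs via
adaptive multi-step bootstrap. In \emph{COLT}, PMLR 134:4438--4472, 2021.
arXiv:2102.04692.

\bibitem[Yang et~al.(2021)]{yang2021}
K.~Yang, L.~F. Yang, and S.~S. Du. Q-learning with logarithmic regret.
In \emph{AISTATS}, 2021. arXiv:2006.09118.

\bibitem[Zhang et~al.(2026a)]{zhang2026a}
H.~Zhang, Z.~Zheng, and L.~Xue. Q-learning with fine-grained gap-dependent regret.
In \emph{ICLR}, 2026. arXiv:2510.06647.

\bibitem[Zhang et~al.(2026b)]{zhang2026b}
H.~Zhang, L.~Xue, and Z.~Zheng. Variance-aware fine-grained gap-dependent bounds
for online reinforcement learning. arXiv:2610.04752, 2026.

\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and
adversarial bandits. \emph{Journal of Machine Learning Research}, 22(28):1--49,
2021.

\end{thebibliography}

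\appendix

\section{Missing Proofs in Section~\ref{sec:outline}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

Call episode $k$ \emph{clean} if no optimal action was eliminated before it. This
is known when the episode starts. Fix a pair $z$. If its $n$-th update occurs at
step $(k,h)$ of a clean episode, let
\[
\xi_n=R+V^*(s_{k,h'})-Q^*(z),
\]
with $R$ and $h'$ as in Algorithm~\ref{alg:amb}. In all other cases let $\xi_n=0$.
Then $\xi_n\in[-Q^*(z),H-Q^*(z)]$.

In a clean episode the actions at decided states are optimal, so
$Q^*(s_{k,j},a_{k,j})=V^*(s_{k,j})$ for $h<j<h'$. Hence
\[
\xi_n=\sum_{j=h}^H\mathbb I[j<h']\,
\big(r_{k,j}+V^*(s_{k,j+1})-Q^*(s_{k,j},a_{k,j})\big).
\]
The event $j<h'$ is known once $s_{k,j}$ is observed. By \eqref{eq:bellman},
$\xi_n$ therefore has mean zero given the history up to the $n$-th play of $z$.
That history determines $\xi_1,\dots,\xi_{n-1}$, which come from earlier episodes.
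So the $\xi_n$ are martingale differences.

Let $e_0=0$ and $e_n=(1-\alpha_n)e_{n-1}+\alpha_n\xi_n$. Since $\alpha_1=1$, each
$e_n$ is a convex combination of $\xi_1,\dots,\xi_n$ with deterministic weights.
The weights are nondecreasing, because $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, and
the last one is $\alpha_n$. Their squares thus sum to at most $\alpha_n\le2H/n$,
and \eqref{eq:azuma} gives $\Pr[|e_n|>b_n]\le2\exp(-c^2\iota)$. Outside an event
of probability $2SAK\exp(-4\iota)\le\delta/2$, we have $|e_n|\le b_n$ for all $z$
and all $1\le n\le K$. Assume this holds.

We show by induction on $k$ that the run is valid through episode $k$, and that
each pair $z$ updated $n\ge1$ times by then satisfies
\begin{equation}\label{eq:inv}
\lQ_k(z)+b_n\le Q^*(z)+e_n\le\uQ_k(z)-b_n .
\end{equation}
The case $k=0$ is the initialization. If the claim holds for $k-1$, then episode
$k$ is clean and $\uV_{k-1}\ge V^*$. For a pair receiving its $n$-th update in
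episode $k$, \eqref{eq:up} gives
\[
\uQ_k(z)-Q^*(z)\ge(1-\alpha_n)(e_{n-1}+b_{n-1})+\alpha_n(\xi_n+b_n)\ge e_n+b_n,
\]
where the term with $1-\alpha_n$ is absent if $n=1$. The lower estimate is
symmetric, so \eqref{eq:inv} holds. As $|e_n|\le b_n$, it implies
$\lQ_k\le Q^*\le\uQ_k$; pairs never updated still have the interval $[0,H]$. Since
$A_k(x)$ contains the optimal actions, taking maxima gives
$\lV_k\le V^*\le\uV_k$. Finally, an optimal action $a$ at $x$ survives, because
$\uQ_k(x,a)\ge V^*(x)\ge\lV_k(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Write $x=s_{k,h}$ and $w=w_{k,h}$, and drop the subscript $k-1$ from the
estimates. Every action in $A_k(x)$ has an interval of width at most $w$. If $a^+$
maximizes $\uQ(x,\cdot)$ over $A_{k-1}(x)$, then
\[
\lQ(x,a^+)\le\lV(x)\le\uV(x)\le\uQ(x,a^+).
\]
Hence $a^+\in A_k(x)$ and $\uV(x)-\lV(x)\le w$, which is the first claim.

Every $a\in A_k(x)$ satisfies $\uQ(x,a)\ge\lV(x)$, so
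\[
Q^*(x,a)\ge\uQ(x,a)-w\ge\lV(x)-w\ge\uV(x)-2w\ge V^*(x)-2w .
\]
Thus all surviving actions have gap at most $2w$. These include $a_{k,h}$ and at
least one other action, so $g=g(x,a_{k,h})\le2w$. If $g>0$, then $g\ge\dmin$ and
$u_{k,h}\ge g/2-\dmin/4\ge g/4$. If $g=0$, the second claim is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:total}}

Fix a pair $z$ on level $h$. Let $W_n$ be the width of its interval after $n$
updates, and suppose the $n$-th update occurs at step $(k,h)$. Subtracting
\eqref{eq:low} from \eqref{eq:up} and using Lemma~\ref{lem:width} at $(k,h')$
gives
\begin{equation}\label{eq:W}
W_n\le(1-\alpha_n)W_{n-1}+\alpha_n(w_{k,h'}+2b_n).
\end{equation}
(For $h'=H+1$ this holds because the interval at $\bot$ has width zero.) Put
\[
f_n=\big(W_n-(H+1-h)\eta\big)_+,\qquad d_n=(2b_n-\eta)_+,\qquad
y_n=u_{k,h'}+d_n .
\]
Then $f_{n-1}=u_{k,h}$. Since $h'\ge h+1$, we have
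$w_{k,h'}+2b_n\le y_n+(H+1-h)\eta$. Subtracting $(H+1-h)\eta$ from \eqref{eq:W}
and taking positive parts therefore gives
$f_n\le(1-\alpha_n)f_{n-1}+\alpha_ny_n$. Multiplied by $H+n$, this is
\eqref{eq:tele}. Sum over $n$ and divide by $H$. As $f_0\le H$ and
$f_{N(z)}\ge0$, we get
\begin{equation}\label{eq:pair}
\sum_{n=1}^{N(z)}f_{n-1}\le H+\Big(1+\frac1H\Big)\sum_{n=1}^{N(z)}y_n .
\end{equation}

Let $U_\ell$ be the total excess of the update steps on levels $\ell,\dots,H$, with
$U_{H+1}=0$. Add \eqref{eq:pair} over all pairs on these levels. The left sides add
up to $U_\ell$. The map $(k,h)\mapsto(k,h')$ on update steps is injective and
raises the level, so the terms $u_{k,h'}$ add up to at most $U_{\ell+1}$. Hence
\[
U_\ell\le B+\Big(1+\frac1H\Big)U_{\ell+1},\qquad\text{where }
B=HSA+2\sum_z\sum_{n=1}^{N(z)}d_n .
\]
It follows that $U_1\le B\sum_{j=0}^{H-1}(1+1/H)^j\le(e-1)HB\le2HB$. \qed

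\subsection{Proof of Lemma~\ref{lem:self}}

Let $m(z)\le N(z)$ be the number of positive terms in
$\sum_{n\le N(z)}(2b_n-\eta)_+$. They come first, so the sum is at most
$4\beta\sqrt{m(z)}-\eta\,m(z)$. Lemmas~\ref{lem:width} and~\ref{lem:total} give
\[
\Gamma\le8H^2SA+\sum_z\Big(64H\beta\sqrt{m(z)}-4\dmin m(z)\Big).
\]
By AM--GM, $64H\beta\sqrt m\le tm+2^{10}H^2\beta^2/t$ for every $t>0$. Taking
$t=g(z)/2+4\dmin$ for the pair $z$ yields
\[
\Gamma\le8H^2SA+\frac\Gamma2+2^{11}H^2\beta^2\sum_z\frac1{g(z)+8\dmin}.
\]
In the last sum, a sub-optimal pair contributes at most its inverse gap. A unique
optimal action contributes at most the inverse gap of the second-best action at
its state. A pair in $\zmul$ contributes at most $1/\dmin$. So the sum is at most
$2\Phi$, and rearranging proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $X_k=\sum_h\Delta(s_{k,h},a_{k,h})\in[0,H^2]$. By \eqref{eq:pd}, its
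conditional mean at the start of episode $k$ is $\rho_k=V_0^*-V_0^{\pi_k}$. Since
$\exp(-t)\le1-t/2$ on $[0,1]$, the conditional mean of $\exp(-X_k/H^2)$ is at most
$\exp(-\rho_k/(2H^2))$. Hence
$\E\exp\big(\sum_k(\rho_k-2X_k)/(2H^2)\big)\le1$. By Markov's inequality, with
probability at least $1-\delta/2$,
\[
\Reg_K\le2\sum_{k=1}^KX_k+2H^2\log(2/\delta).
\]
In a valid run the actions at decided states have gap zero, so
$\sum_kX_k=\sum_z\Delta(z)N(z)\le\Gamma$. By Lemmas~\ref{lem:valid}
and~\ref{lem:self}, with probability at least $1-\delta$,
\[
\Reg_K\le32H^2SA+2^{14}c^2H^5\Phi\iota+2H^2\iota
\le32H^2SA+2^{15}c^2H^5\Phi\iota,
\]
where we used $\log(2/\delta)\le\iota$ and $\Phi\ge1/H$. \qed

\paragraph{Remark.}
The same proof applies if the $V$-estimates, rather than the $Q$-estimates, are
truncated to $[0,H]$. Validity is preserved because $0\le V^*\le H$, and both
displays in the proof of Lemma~\ref{lem:width} still hold.

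\section{Truncated Updates: Proof of Theorem~\ref{thm:lb}}\label{app:lb}

In this section ``w.h.p.'' means with probability tending to $1$ as $H\to\infty$.
For truncated \AMB, induction gives $0\le\lQ_k\le\uQ_k\le H$, using that lower
estimates on level $h$ never exceed $H+1-h$. We draw the successive transitions of
each pair in advance, as an i.i.d.\ sequence.

\paragraph{The instance.}
The actions are $1$ and $2$. The states are as follows.
\begin{itemize}
\item There are two chains $p_1,\dots,p_H$ and $q_1,\dots,q_H$, indexed by level.
Both actions move along the chain. Action $1$ pays $1$ at $p_h$ and $1/H$ at
$q_h$. Every other reward in the MDP is zero.
\item A set $C$ on level $2$ and a set $D$ on level $3$ have $H^9$ states each.
Both actions lead from $C$ to $p_3$ and from $D$ to $q_4$.
\item At a state $y$ on level $2$, both actions lead to $p_3$ with probability
$H^{-3/2}$, which we call a \emph{hit}. Otherwise they lead to a uniform state of
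$D$.
\item At a state $x$ on level $1$, action $1$ leads to a uniform state of $C$ with
probability $\frac12-\frac{10}H$, and otherwise to $q_2$. Action $2$ leads to $p_2$
with probability $\frac12-\frac{20}H$, and otherwise to $y$.
\end{itemize}
An episode starts at $x$ with probability $H^{-10}$, and otherwise at $p_1$ or
$q_1$ with equal probability. We have $V^*(p_h)=H+1-h$, $V^*(q_h)\le1$ and
$V^*(y)\le2$. Therefore $Q^*(x,1)\ge H/2-11$ and $Q^*(x,2)\le H/2-18$, so
$\Delta(x,2)\ge7$. Also $\dmin=1/H$ and $\iota=O(\log^2H)$.

\paragraph{Step 1: the chains are decided before $x$ is visited.}
W.h.p.\ the first $H^9$ episodes avoid $x$ and traverse each chain at least
$H^9/3$ times. They form a run, with the same bonuses, on the deterministic MDP
made of the two chains. This run is valid by induction: without noise, each update
averages quantities on the correct side of $Q^*$, and truncation keeps the result
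on that side.

The proofs of Lemmas~\ref{lem:width}--\ref{lem:self} work for any $\beta>0$. They
use the $Q$-updates only through \eqref{eq:W}, which truncation preserves. The
two-chain MDP has $2H$ states, $\Phi=H+H^2$ and $g\ge1/H$, so by
Lemma~\ref{lem:self} there are $O(H^8\iota)=o(H^9)$ updates. Each chain thus has a
traversal with no update, which means that all its states are decided. From then
on, an episode that enters a chain at $s$ collects exactly $V^*(s)$ and meets no
undecided state before $\bot$.

\paragraph{Step 2: the lower estimate at $y$ becomes too large.}
Steps 2 and 3 concern the first $2H^4$ episodes that start at $x$. W.h.p.\ they
occur among the first $K/2$ episodes. With probability at least $1-4/H$ they visit
no state of $C\cup D$ twice, so each such state is undecided and has $V$-interval
$[0,H]$ when reached. Call
$[R+\lV_{k-1}(s_{k,h'}),\,R+\uV_{k-1}(s_{k,h'})]$ the \emph{sample} of an update.

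At $y$ the sample is $[H-2,H-2]$ after a hit and $[0,H]$ otherwise. So both
actions keep $\lQ\le H-2\le\uQ$, and $y$ stays undecided. W.h.p., for each action
at $y$, the index $n$ of its first hit lies in $[H^{5/4},H^{7/4}]$. In this range
$\alpha_n\ge H^{-3/4}/2$ and $b_n=o(H)$. For large $H$, the first hit at $y$
therefore raises a lower estimate to at least $\alpha_n(H-2-b_n)\ge102$, and that
interval has width at most $H-102$.

Only a widest action is played, so the smaller of the two widths at $y$ never
increases. Both upper estimates are at least $H-2$. Hence $\lV(y)\ge100$ at all
visits to $y$ after the first hit, and so at all but at most $2H^{7/4}$ visits.

\paragraph{Step 3: the optimal action at $x$ is eliminated.}
The samples of $(x,1)$ are $[0,H]$ via $C$ and the point $V^*(q_2)\le1$ via $q_2$.
The samples of $(x,2)$ are the point $H-1$ via $p_2$ and $[\lV(y),\uV(y)]$ via
$y$. Consequently, throughout these episodes,
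\begin{equation}\label{eq:ends}
\lQ(x,1)\le1\qquad\text{and}\qquad\uQ(x,2)\ge H-2 .
\end{equation}
In particular, action $2$ is not eliminated.

Consider an action at $x$ after $n$ updates, where $H^4\le n\le2H^4$. Applied to
the same samples, the untruncated updates would give weighted averages with the
weights of Appendix~\ref{app:valid}. Truncation can only decrease the upper
estimate and increase the lower one. The weights are nondecreasing and the bonuses
are decreasing, so the weighted average of the bonuses is at most
$\frac1n\sum_{t\le n}b_t\le2b_n=o(1)$.

Each weight is at most $\alpha_n\le2H^{-3}$. By \eqref{eq:azuma}, the weighted
frequencies of the action's two outcomes are within $1/H$ of their probabilities,
except with probability $2\exp(-H)$. W.h.p.\ this holds for both actions and all
such $n$. For the respective actions we then have
\begin{align*}
\uQ(x,1)&\le\Big(\frac12-\frac9H\Big)H+1+o(1)\le\frac H2-7,\\
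\lQ(x,2)&\ge\Big(\frac12-\frac{21}H\Big)(H-1)
+100\Big(\frac12-2H^{7/4}\cdot2H^{-3}\Big)-o(1)\ge\frac H2+7 .
\end{align*}
Call an action \emph{narrow} if its width is at most $H/2-7$. We have shown that an
action at $x$ is narrow once it has been updated at least $H^4$ times.

If both actions are narrow, then \eqref{eq:ends} gives
$\uQ(x,1)\le H/2-6<H/2+5\le\lQ(x,2)$, and action $1$ is eliminated. Until it is
eliminated, the action played is therefore not narrow, so it has been played
fewer than $H^4$ times. Hence action $1$ is eliminated within $2H^4$ visits to $x$.

In the remaining episodes, which number at least $K/2$, we have $\pi_k(x)=2$. By
\eqref{eq:pd}, each of them adds at least $7H^{-10}$ to the regret. Thus w.h.p.\
$\Reg_K\ge K/H^{10}$. \qed

\end{document}
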